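# Linear Prediction of Arbitrary Stationary Sequences: Two-Sided Finite-Sample Bounds of Kolmogorov–Szegő Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kolmogorov–Szegő formula gives the mean-squared error of linear prediction from the infinite past. We prove a finite-sample counterpart for every scalar weakly stationary sequence, deterministic or not. The geometric mean of the first $n$ one-step errors lies between two values of one convex variational problem, taken at sample sizes $n/\kappa$ and $\kappa n$, where $\kappa$ is an absolute constant. Nothing is assumed about the spectral measure, and there is no other error term. We deduce necessary and sufficient conditions for the error of a deterministic process to decay at a given power rate or stretched exponential order. We also compute rates explicitly for spectra that are doubling in mean square, and for even monotone densities with a deep zero.

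---

How many observations are needed to predict a stationary time series with a given accuracy? For short-memory processes the answer depends on the smoothness of the spectral density. Grenander and Rosenblatt (1954) described the processes whose error with $k$ observations approaches its limit exponentially fast, and Ibragimov (1964) treated powers $k^{-\gamma}$ with $\gamma>1$. For long-memory processes, Godet (2007) bounds the excess error by $\mathrm O(k^{-1+\delta})$ under power bounds on the autoregressive and moving-average coefficients. Exact equivalents of order $1/k$ are known for more specific models (see Inoue, 2000, and Chigansky and Kleptsyna, 2025).

Less is known when the dependence is so strong that the process is deterministic. There is then no Wiener–Kolmogorov series to truncate. Exponential rates belong to potential theory (see Stahl and Totik, 1992). Rosenblatt (1957) found a power rate for the Pollaczek–Szegő density, and its extensions are surveyed by Babayan and Ginovyan (2023). The work closest to ours is that of Borichev, Kononova and Sodin (2020a, 2020b), who estimate the error for classes of densities with deep zeros and for classes of singular measures.

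In this paper we give one estimate for all spectral measures $\mu$. Let $v_k$ be the one-step error with $k$ observations. The Kolmogorov–Szegő formula says that $\lim v_k$ is the infimum of $\int e^u\,\mathrm d\mu$ over functions $u$ of mean zero. We penalise $u$ by $1/t$ times the sum of its $H^{1/2}$ energy and of its total variation beyond frequency $t$, and call the penalised infimum $\Pi(t)$. Our main result, Theorem 4.1.1, is that
$$
\Pi(\kappa n)\le (v_0v_1\cdots v_{n-1})^{1/n}\le \Pi(n/\kappa)\qquad\text{for every }\mu\text{ and every }n\ge1 .
$$
The energy is the usual one of weighted potential theory (see Saff and Totik, 1997). Alone it would not suffice: a predictor must spend a whole root to cancel a spectral line, however narrow the line is. The total variation measures this cost. The theorem concerns a geometric mean, so for a nondeterministic process it does not settle whether the individual excess errors are $\mathrm O(1/k)$ or smaller.

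Section 1 defines $\Pi$. Section 2 obtains the lower bound from the fitted AR($n$) model, and Section 3 proves the upper bound. Section 4 derives rates of convergence. Section 5 deals with $h$-step prediction.

## 1 Model

### 1.1 Prediction Errors

Let $(X_n)_{n\in\mathbb Z}$ be a nonzero, centred, weakly stationary sequence, real or complex. Its spectral measure $\mu$ is a finite positive measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$, which we identify with the unit circle. We write $m$ for normalised Lebesgue measure and $\|\cdot\|_p$ for the norm of $\mathrm L^p(m)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means that a ratio stays between two positive constants.

The error of the best linear predictor of $X_{k+1}$ from $X_1,\dots,X_k$ is
$$
v_k=\min\Big\{\int|A|^2\,\mathrm d\mu:\ A\text{ a polynomial},\ \deg A\le k,\ A(0)=1\Big\}.
$$
Let $D_n=D_n(\mu)$ be the determinant of the covariance matrix of $(X_1,\dots,X_n)$, and put
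$$
\bar v_n=(v_0\cdots v_{n-1})^{1/n}=D_n^{1/n}.
$$
Both sequences decrease to the innovation variance $\sigma_\varepsilon^2$. The process is deterministic if $\sigma_\varepsilon^2=0$. Monotonicity gives
$$
v_n\le\bar v_n,\qquad \bar v_{2n}^{\,2}\le \bar v_n v_n,\qquad \bar v_{4n}^{\,2}\le\bar v_n v_{2n}. \tag{1}
$$

### 1.2 The Penalised Formula

A *test function* is a real Lipschitz function $u$ on $\mathbb T$. Put
$$
R(u)=\exp\Big(-\int u\,\mathrm dm\Big)\int e^u\,\mathrm d\mu .
$$
If $f$ is the density of the absolutely continuous part of $\mu$, the Kolmogorov–Szegő formula reads $\sigma_\varepsilon^2=\exp\int\log f\,\mathrm dm=\inf_uR(u)$.

The energy of $u$ is
$$
\mathcal E(u)=\sum_{j\ge1}j|\hat u(j)|^2=\frac12\iint\frac{|u(x)-u(x')|^2}{|e^{\mathrm ix}-e^{\mathrm ix'}|^2}\,\mathrm dm(x)\,\mathrm dm(x'). \tag{2}
$$
Its total variation is $\mathrm{TV}(u)=\int_{-\pi}^{\pi}|u'(\lambda)|\,\mathrm d\lambda$. For $t>0$, let $\mathrm{TV}_t(u)$ be the infimum of $\mathrm{TV}(u-p)$ over real trigonometric polynomials $p$ of degree at most $t$. We define
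$$
\Pi(t)=\inf_u\ R(u)\exp\Big(\frac{\mathcal E(u)+\mathrm{TV}_t(u)}{t}\Big). \tag{3}
$$
The logarithm of the quantity minimised is convex in $u$, and $\Pi$ is nonincreasing. For $t<1$ we have $\mathrm{TV}_t(u)=\mathrm{TV}(u)\ge\int u\,\mathrm dm-\min u$, so that $\Pi(t)=v_0$.

If $\mu$ is replaced by $\mu+\eta m$, then $v_k$ and $\Pi(t)$ become infima of continuous nondecreasing functions of $\eta\ge 0$. They therefore converge to their original values as $\eta\downarrow0$. In Sections 2 and 3 we may thus assume that $\mu$ has infinite support.

We shall use two elementary estimates. Write $u_E$ for the $m$-average of $u$ on $E$. If $E$ and $E'$ have measure $y$ and lie in an arc of measure $2y$, the Cauchy–Schwarz inequality gives
$$
|u_E-u_{E'}|^2\le16\pi^2\iint_{E\times E'}\frac{|u(x)-u(x')|^2}{|e^{\mathrm ix}-e^{\mathrm ix'}|^2}\,\mathrm dm\,\mathrm dm. \tag{4}
$$
The second estimate separates low and high frequencies.

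**Lemma 1.2.1.** *Let $t>0$. Every test function can be written $u=p+w$, where $p$ is a real trigonometric polynomial of degree less than $2t$, $\int w\,\mathrm dm=0$, and*
$$
\mathcal E(p)+\mathcal E(w)+t\|w\|_2^2\le C\mathcal E(u),\qquad \mathrm{TV}(w)+t\|w\|_1\le C\,\mathrm{TV}_t(u).
$$
*Moreover,*
$$
\mathrm{TV}(u)\le7\big(\mathcal E(u)+\mathrm{TV}_t(u)+t\big). \tag{5}
$$

*Proof.* Let $p$ be the de la Vallée Poussin mean of $u$, with multiplier $2(1-|j|/2t)_+-(1-|j|/t)_+$. This multiplier lies in $[0,1]$ and equals $1$ for $|j|\le t$, which gives the first bound.

Its kernel has $\mathrm L^1$ norm at most $3$ and reproduces polynomials of degree at most $t$. Hence $\mathrm{TV}(w)\le4\,\mathrm{TV}_t(u)$. Since $\hat w(j)=0$ for $|j|\le t$, the Bohr–Favard inequality gives $t\|w\|_1\le\frac\pi2\|w'\|_1$.

Finally, $\mathrm{TV}(p)\le2\pi\|p'\|_2\le4\pi\sqrt{t\mathcal E(u)}\le2\pi(t+\mathcal E(u))$, and (5) follows. ∎

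## 2 The Lower Bound by Autoregressive Model Fitting

### 2.1 The Fitted Model

We recall some classical facts (see Simon, 2005). The polynomial which attains $v_n$ is
$$
A_n(z)=\prod_{i=1}^n(1-\bar z_iz),\qquad |z_i|<1,
$$
where some $z_i$ may be zero. The $n$th orthonormal polynomial of $\mu$ is $\varphi_n(z)=v_n^{-1/2}\prod_i(z-z_i)$.

The fitted AR($n$) model has spectral measure $\mu_n=v_n|A_n|^{-2}m$. It has the same autocovariances as $\mu$ up to lag $n$, and its innovation variance is $v_n$.

Put $g=\log|A_n|^2$. Then $\int g\,\mathrm dm=0$ and $R(g)=v_n$. For $j\ge1$ we have $\hat g(j)=-j^{-1}\sum_i\bar z_i^{\,j}$. This formula and Szegő's strong limit theorem, applied to $\mu_n$, give
$$
\mathcal E(g)=-\log\prod_{i,l=1}^n(1-z_i\bar z_l)=\log D_n-n\log v_n . \tag{6}
$$

### 2.2 The Cost of the Fitted Log-Spectrum

We want to use $g$ as a test function. Its energy is known from (6), and its variation is controlled by the following inequality on the roots.

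**Lemma 2.2.1.** *For any $z_1,\dots,z_n$ in the open unit disk,*
$$
\prod_{i,l}(1-z_i\bar z_l)\le\prod_i(1-|z_i|^{2n}).
$$

*Proof.* By continuity we may take the points distinct. Let $Z=\operatorname{diag}(z_i)$, let $V=(z_i^k)_{1\le i\le n,\,0\le k<n}$, and let $\Gamma$ be the positive definite matrix with entries $(1-z_i\bar z_l)^{-1}$. Then $\Gamma-Z^n\Gamma Z^{*n}=VV^*$. By Cauchy's determinant formula,
$$
\prod_{i,l}(1-z_i\bar z_l)=\frac{|\det V|^2}{\det\Gamma}=\det(I-TT^*),\qquad T=\Gamma^{-1/2}Z^n\Gamma^{1/2}.
$$
In some orthonormal basis, $T$ is triangular with diagonal entries $z_i^n$. In that basis the positive definite matrix $I-TT^*$ has diagonal entries at most $1-|z_i|^{2n}$. Hadamard's inequality concludes the proof. ∎

**Proposition 2.2.1.** *There is an absolute constant $\kappa_1$ such that $\Pi(\kappa_1n)\le\bar v_n$ for all $\mu$ and $n\ge1$.*

*Proof.* We first show that
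$$
\mathrm{TV}_{4n}(g)\le C\mathcal E(g). \tag{7}
$$
Fix $i$ and put $\xi=\bar z_ie^{\mathrm i\lambda}$, $r=|z_i|$ and $M=2n$. The derivative of $\log|1-\xi|^2$ with respect to $\lambda$ is $2\operatorname{Im}\big(\xi/(1-\xi)\big)$. Let
$$
q(\xi)=\frac{\xi^M}{M}\sum_{l=0}^{M-1}\xi^l .
$$
Since $q(1)=1$, the function $(\xi-q(\xi))/(1-\xi)$ is a polynomial. It has degree less than $4n$ and no constant term, so its imaginary part is the derivative of a real trigonometric polynomial of degree less than $4n$. The remainder satisfies
$$
\Big|\frac{q(\xi)}{1-\xi}\Big|\le\frac{r^M}{|1-\xi|}\min\Big(1,\frac2{M|1-\xi|}\Big).
$$
As $|1-re^{\mathrm ix}|\ge c(1-r+|x|)$ for $|x|\le\pi$, integration gives
$$
\mathrm{TV}_{4n}\big(\log|1-\xi|^2\big)\le Cr^M\Big(1+\log^+\frac1{M(1-r)}\Big)\le 2C\log\frac1{1-r^M}.
$$
In the last step we used $r^M\le-\log(1-r^M)$ and $1-r^M\le M(1-r)$. Summing over $i$ and applying Lemma 2.2.1 and (6), we obtain (7).

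If $\kappa_1\ge4$ is large enough, (7) and (6) now give
$$
\Pi(\kappa_1n)\le R(g)\,e^{\mathcal E(g)/n}=\bar v_n . \tag{8}
$$
∎

## 3 The Upper Bound

### 3.1 Rationale

We must show that every test function yields a bound on $\bar v_n$. Rather than approximate $e^u$ by the squared modulus of a polynomial, we study how the $n$ dimensions of the observed past are shared among the frequencies. Fix $n$ and define
$$
K=\sum_{k=0}^{n-1}|\varphi_k|^2,\qquad \rho=K\mu,\qquad \tau=\rho-nm .
$$
In the language of regression, $\rho$ is the leverage measure. It has mass $n$, so $\tau$ has mass zero. The next lemma is a convexity argument familiar from optimal design (Kiefer and Wolfowitz, 1960).

**Lemma 3.1.1.** *For every test function $u$,*
$$
\log D_n\le n\log R(u)-\int u\,\mathrm d\tau .
$$

*Proof.* Choose a basis $p_1,\dots,p_n$ of the polynomials of degree less than $n$ which is orthonormal for $\mu$ and orthogonal for $e^u\mu$. Then $\sum|p_i|^2=K$, and Jensen's inequality gives
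$$
\frac{D_n(e^u\mu)}{D_n(\mu)}=\prod_i\int e^u|p_i|^2\,\mathrm d\mu\ge\exp\int u\,\mathrm d\rho .
$$
By Hadamard's inequality, $D_n(e^u\mu)\le(\int e^u\,\mathrm d\mu)^n$. The two bounds give the result. ∎

It remains to bound $\int u\,\mathrm d\tau$. We cannot compare with the infinite past, because $\sigma_\varepsilon^2$ may vanish. We compare with a past of length $2n$ and set
$$
S=n\log\frac{\bar v_n}{v_{2n}}=\mathcal E(g)+n\log\frac{v_n}{v_{2n}} . \tag{9}
$$
If $S$ is small, $\rho$ will turn out to be close to uniform. If $S$ is large, the error falls substantially by time $2n$, and this gain compensates for the lack of uniformity.

### 3.2 Distribution of the Leverage

Let $b(z)=\prod_i(z-z_i)/(1-\bar z_iz)$, and let
$$
F(z)=\frac{zA_n'(z)}{A_n(z)}=\sum_{j\ge1}j\hat g(j)z^j .
$$
We use three known identities. On the unit circle, the Christoffel–Darboux formula reads
$$
K=\beta|\varphi_n|^2,\qquad\text{where}\quad \beta=|b'|=\frac{zb'}{b}=n-2\operatorname{Re}F . \tag{10}
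$$
Let $f_n$ be the $n$th Schur iterate of $\mu/\mu(\mathbb T)$, and put $s(z)=zf_n(z)$. This function is analytic and bounded by $1$ in the disk. Theorem 3 of Khrushchev (2001) states that
$$
\int\frac{\zeta+z}{\zeta-z}\,|\varphi_n(\zeta)|^2\,\mathrm d\mu(\zeta)=\frac{1+b(z)s(z)}{1-b(z)s(z)},\qquad|z|<1. \tag{11}
$$
When $\sigma_\varepsilon^2>0$, Szegő's theorem for Schur functions (see Simon, 2005, Section 2.7) gives
$$
-\int\log(1-|s|^2)\,\mathrm dm=\log(v_n/\sigma_\varepsilon^2). \tag{12}
$$
Bessonov and Denisov (2021) also use (11) and (12) to control oscillations, in the nondeterministic case.

Let $P[\cdot]$ denote the Poisson integral.

**Lemma 3.2.1.** *In the unit disk, $P[\tau]=2\operatorname{Re}(\Psi-F)$, where*
$$
\Psi=\frac{zb's}{1-bs}\qquad\text{satisfies}\qquad|\Psi(z)|\le\frac{2|s(z)|}{1-|z|}.
$$

*Proof.* Put $\nu=|\varphi_n|^2\mu$. By (10), $\tau=\beta(\nu-m)-2(\operatorname{Re}F)m$. We therefore have to show that $P[\beta(\nu-m)]=2\operatorname{Re}\Psi$.

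Near the circle write $\Psi=BG$, with $B=zb'/b$ and $G=bs/(1-bs)$. By (11), $2\operatorname{Re}G=P[\nu-m]$ and the Taylor coefficients of $G$ are bounded by $1$. On the circle of radius $r$,
$$
2\operatorname{Re}\Psi=\operatorname{Re}B\cdot2\operatorname{Re}G-2\operatorname{Im}B\cdot\operatorname{Im}G .
$$
The function $B$ is analytic across the unit circle and equals $\beta$ there. As $r\to1$, the first term therefore converges weakly to $\beta(\nu-m)$. The second tends to zero in $\mathrm L^2$, because $\operatorname{Im}B=\mathrm O(1-r)$ and $\|G(r\,\cdot)\|_2\le(1-r^2)^{-1/2}$. Since $\Psi$ is analytic in the disk, this identifies the Poisson integral.

Finally, the Schwarz–Pick lemma gives
$$
|\Psi|\le\frac{|s|\,|b'|}{1-|b|}\le\frac{|s|(1+|b|)}{1-|z|^2}.\qquad∎
$$

We first apply this representation at low frequencies.

**Lemma 3.2.2.** $\displaystyle\sum_{j=1}^n\frac{|\hat\tau(j)|^2}{j}\le CS.$

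*Proof.* Since $K$ is a trigonometric polynomial of degree less than $n$, both sides depend only on the autocovariances up to lag $2n$. We may therefore replace $\mu$ by $\mu_{2n}$. Then $\sigma_\varepsilon^2=v_{2n}$, and (12) gives $\|s\|_2^2\le\delta$, where $\delta=\log(v_n/v_{2n})$.

By Lemma 3.2.1, $\|\Psi(r\,\cdot)\|_2^2\le4\delta(1-r)^{-2}$. Taking $r=1-1/(2N)$, we get
$$
\sum_{j\le N}|\hat\Psi(j)|^2\le CN^2\delta\qquad(N\ge1).
$$
Summation over dyadic blocks gives $\sum_{j=1}^n|\hat\Psi(j)|^2/j\le Cn\delta$. Also $\sum_{j\ge1}|\hat F(j)|^2/j=\mathcal E(g)$. As $\hat\tau(j)=\hat\Psi(j)-\hat F(j)$ for $j\ge1$, the result follows from (9). ∎

We next look at small scales. Divide $\mathbb T$ into $n$ equal half-open arcs, called *cells*. A *dyadic arc* is a cell, or an arc obtained from a cell by repeated bisection.

**Lemma 3.2.3.** *There is an absolute constant $C_0$ with the following property. Call a dyadic arc $J$ heavy if $\rho(J)>C_0$. Then*
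$$
\sum_{J\text{ heavy}}\rho(J)^2\le CS .
$$

*Proof.* Let $y=m(J)\le1/n$, and consider the box
$$
Q_J=\{re^{\mathrm i\lambda}:\ \lambda\in J,\ y/2<1-r\le y\}.
$$
For $z\in Q_J$, the Poisson kernel is at least $c/y$ on $J$. By Lemma 3.2.1,
$$
\rho(J)\le Cy\,P[\rho](z)\le Cy\big(n+2|\Psi(z)|+2|F(z)|\big)\le C_1\big(1+y|F(z)|\big).
$$
Take $C_0=2C_1$. If $J$ is heavy, then $\rho(J)\le2C_1y|F(z)|$ throughout $Q_J$. This box has area $y^2/2$ for $\mathrm dr\,\mathrm dm$, so
$$
\rho(J)^2\le8C_1^2\iint_{Q_J}|F|^2\,\mathrm dr\,\mathrm dm .
$$
The boxes are disjoint, and the integral over the whole disk is
$$
\sum_{j\ge1}\frac{j^2|\hat g(j)|^2}{2j+1}\le\mathcal E(g)\le S.\qquad∎
$$

**Proposition 3.2.1.** *For every test function $u$,*
$$
\Big|\int u\,\mathrm d\tau\Big|\le C\sqrt{S\,\mathcal E(u)}+C\,\mathrm{TV}_{n/2}(u).
$$

*Proof.* Write $u=p+w$ as in Lemma 1.2.1, with $t=n/2$. Since $\hat\tau(0)=0$, Lemma 3.2.2 gives
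$$
\Big|\int p\,\mathrm d\tau\Big|\le2\sum_{j=1}^n|\hat p(j)|\,|\hat\tau(j)|\le C\sqrt{S\,\mathcal E(u)}.
$$
As $w$ has mean zero, $\int w\,\mathrm d\tau=\int w\,\mathrm d\rho$.

By Lemma 3.2.3 there are finitely many heavy arcs. A dyadic arc which contains a heavy arc is itself heavy. The maximal non-heavy dyadic arcs $L$ therefore form a finite partition of $\mathbb T$. Telescoping the averages of $w$ from the cells down to these arcs, we obtain
$$
\int w\,\mathrm d\rho=\sum_{I\text{ cell}}w_I\,\rho(I)+\sum_{J\text{ heavy}}\ \sum_{J'\text{ half of }J}(w_{J'}-w_J)\,\rho(J')+\sum_L\int_L(w-w_L)\,\mathrm d\rho .
$$

In the first sum, the non-heavy cells contribute at most $C_0\sum_I|w_I|\le C_0n\|w\|_1$ in absolute value. By the Cauchy–Schwarz inequality and Lemma 3.2.3, the heavy cells contribute at most $C(n\|w\|_2^2\,S)^{1/2}$.

For the second sum, let $J'$ and $J''$ be the halves of $J$. Then $|w_{J'}-w_J|=\frac12|w_{J'}-w_{J''}|$. The sets $J'\times J''$ are disjoint as $J$ varies, so (2) and (4) give
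$$
\sum_J|w_{J'}-w_{J''}|^2\le C\mathcal E(w).
$$
By Lemma 3.2.3, the second sum is at most $C\sqrt{S\,\mathcal E(w)}$ in absolute value.

The third sum is at most $C_0\,\mathrm{TV}(w)$ in absolute value. The bounds of Lemma 1.2.1 complete the proof. ∎

### 3.3 Mean-Squared Error

**Proposition 3.3.1.** *There is an absolute constant $\kappa_2$ such that $\bar v_N\le\Pi(N/\kappa_2)$ for all $\mu$ and $N\ge1$.*

*Proof.* By Lemma 3.1.1 and Proposition 3.2.1, there is an absolute constant $C_2\ge2$ such that, for all $n$ and $u$,
$$
\log D_n\le n\log R(u)+\frac S2+C_2\big(\mathcal E(u)+\mathrm{TV}_{n/2}(u)\big).
$$
By (9) and (1),
$$
\log D_n-\frac S2=\frac n2\log(\bar v_nv_{2n})\ge n\log\bar v_{4n}.
$$
Since $\mathrm{TV}_{n/2}\le\mathrm{TV}_{n/C_2}$, taking the infimum over $u$ gives $\bar v_{4n}\le\Pi(n/C_2)$.

Put $\kappa_2=8C_2$. For $N\ge4$ we apply this bound with $n=\lfloor N/4\rfloor\ge N/8$. For $N\le3$ we have $\Pi(N/\kappa_2)=v_0\ge\bar v_N$. ∎

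### 3.4 A Variant with Explicit Constants

If we accept a factor $e$ in the error, the energy can be given the same coefficient in both bounds. The resulting estimate says nothing about convergence to a positive limit, but it is effective when the error is small.

**Proposition 3.4.1.** *For all $\mu$ and $n\ge1$,*
$$
\inf_uR(u)\,e^{\mathcal E(u)/n}\le\bar v_n\le e\,\inf_uR(u)\exp\Big(\frac{\mathcal E(u)+\frac12\mathrm{TV}(u)}n\Big).
$$

*Proof.* The lower bound follows from the equality in (8).

For the upper bound, take distinct points $\zeta_1,\dots,\zeta_n$ on the circle, with Vandermonde determinant $\Delta$. Define $\Theta$ by
$$
\frac{1+\Theta(z)}{1-\Theta(z)}=\frac1n\sum_i\frac{\zeta_i+z}{\zeta_i-z}.
$$
This is a Blaschke product of degree $n$. It vanishes at $0$ and equals $1$ exactly at the $\zeta_i$. Let $a_1,\dots,a_n$ be its zeros, and put $Q(z)=\prod_l(1-\bar a_lz)$ and $q=\log|Q|^2$.

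Since $\deg Q<n$, the polynomial $Q(1-\Theta)$ is a unimodular multiple of $\prod_i(z-\zeta_i)$. Evaluating it at the $a_l$ and using (6), we find
$$
\prod_i|Q(\zeta_i)|=\prod_{i,l}|\zeta_i-a_l|=\prod_l|Q(a_l)|=e^{-\mathcal E(q)}.
$$
The quadrature formula of Clark (1972) states that, for polynomials $p$ of degree less than $n$,
$$
\int\Big|\frac pQ\Big|^2\mathrm dm=\frac1n\sum_i\Big|\frac{p(\zeta_i)}{Q(\zeta_i)}\Big|^2 .
$$
We take the determinants of these two quadratic forms. By (6), applied to $|Q|^{-2}m$, we get $e^{\mathcal E(q)}=n^{-n}|\Delta|^2e^{2\mathcal E(q)}$. Hence $|\Delta|^2=n^ne^{-\mathcal E(q)}$.

The measure $|\Theta'|m$ has mass one between consecutive points $\zeta_i$. Integration by parts therefore gives
$$
\Big|\sum_iu(\zeta_i)-\int u|\Theta'|\,\mathrm dm\Big|\le\tfrac12\mathrm{TV}(u).
$$
The Fourier coefficients of $|\Theta'|-n$ are $-|j|\hat q(j)$, so $\big|\int u(|\Theta'|-n)\,\mathrm dm\big|\le\mathcal E(u)+\mathcal E(q)$. It follows that
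$$
|\Delta|^2\le n^n\exp\Big(\sum_iu(\zeta_i)-n\int u\,\mathrm dm+\mathcal E(u)+\tfrac12\mathrm{TV}(u)\Big).
$$
This also holds when two points coincide. We insert it in Heine's formula $D_n=\frac1{n!}\int|\Delta|^2\,\mathrm d\mu^{\otimes n}$ and use $n^n/n!\le e^n$. ∎

## 4 Rate of Convergence of the Error

### 4.1 Arbitrary Spectral Measures

**Theorem 4.1.1.** *There is an absolute constant $\kappa$ such that, for every finite positive measure $\mu$ on $\mathbb T$ and every $n\ge1$,*
$$
\Pi(\kappa n)\le\bar v_n\le\Pi(n/\kappa). \tag{13}
$$
*If $\mu$ has infinite support, the individual errors satisfy, for $k\ge1$,*
$$
\frac{\Pi(2\kappa k)^2}{\Pi(k/\kappa)}\le v_k\le\Pi(k/\kappa). \tag{14}
$$

*Proof.* Take $\kappa=\max(\kappa_1,\kappa_2)$ in Propositions 2.2.1 and 3.3.1. Then (14) follows from (13) and (1). ∎

This answers the opening question for the geometric mean. Given a level $\eta>\sigma_\varepsilon^2$, let $n^*$ be the first $n$ with $\bar v_n\le\eta$, and let $t^*=\inf\{t:\Pi(t)\le\eta\}$. Then
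$$
t^*/\kappa\le n^*\le\kappa t^*+1,
$$
whatever the process and the level.

**Corollary 4.1.1.** *Let $\mu$ have infinite support. As $k$ and $t$ tend to infinity:*

1. *For $a>0$, $v_k=\mathrm O(k^{-a})$ if and only if $\Pi(t)=\mathrm O(t^{-a})$. Likewise, $v_k\asymp k^{-a}$ if and only if $\Pi(t)\asymp t^{-a}$.*
2. *For $\gamma>0$, $\log(1/v_k)\asymp k^\gamma$ if and only if $\log(1/\Pi(t))\asymp t^\gamma$.*
3. *If $\sigma_\varepsilon^2>0$ and $0<\gamma<1$, then $v_k-\sigma_\varepsilon^2=\mathrm O(k^{-\gamma})$ if and only if $\Pi(t)-\sigma_\varepsilon^2=\mathrm O(t^{-\gamma})$.*

*Proof.* By (13) and monotonicity, each property of $\Pi$ is equivalent to the same property of $\bar v_n$. It passes from $v_k$ to $\bar v_n$ by averaging logarithms. It passes back by (1); in the second case we use $\bar v_{2k}^{\,2}/v_0\le v_k\le\bar v_k$. ∎

In particular, a nondeterministic process has excess error $\mathrm O(k^{-1+\delta})$ for all $\delta>0$, the rate of Godet (2007), exactly when $\Pi(t)-\sigma_\varepsilon^2=\mathrm O(t^{-1+\delta})$ for all $\delta>0$.

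The mean in (13) cannot be replaced by $v_n$. For an AR(1) process with nonzero coefficient, $v_1=\sigma_\varepsilon^2$, whereas (13) shows that $\Pi(t)>\sigma_\varepsilon^2$ for every $t$.

### 4.2 Spectra which are Doubling in Mean Square

For $N=2^p$, divide $[0,2\pi)$ into $N$ equal half-open arcs $I$, and let $I^-$ and $I^+$ be the neighbours of $I$ on the circle. Put
$$
a_I=\log\big(N\mu(I)\big),\qquad \mathcal G_N=\exp\Big(\frac1N\sum_Ia_I\Big).
$$
Thus $\mathcal G_N$ is the value of the Kolmogorov–Szegő formula for the histogram of $\mu$.

**Theorem 4.2.1.** *Assume that $\mu$ has full support and that, for every $N=2^p$,*
$$
\frac1N\sum_I(a_I-a_{I^+})^2\le B. \tag{15}
$$
*Then $v_k\asymp\mathcal G_N$ for $N\le k\le2N$, with constants depending only on $B$.*

*Proof.* Put $d_I=|a_I-a_{I^-}|+|a_I-a_{I^+}|$. The mean of the $d_I^2$ is at most $4B$. Let $U_p$ be continuous and affine on each arc, and equal at each endpoint to the larger of the two adjacent values $a_I$. In particular, $U_0$ is constant. On $I$ we have
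$$
a_I\le U_p\le a_I+d_I,\qquad|U_p'|\le Nd_I .
$$
Consequently $\int e^{-U_p}\,\mathrm d\mu\le1$, and
$$
R(-U_p)\le e^{2\sqrt B}\mathcal G_N,\qquad\|U_p'\|_2\le2N\sqrt B .
$$

For $p\ge 1$, let $J$ be the arc of level $p-1$ which contains $I$. The value $a_J$ lies between the values for the two halves of $J$, so $|a_I-a_J|\le d_I$. It follows that
$$
\|U_p-U_{p-1}\|_2\le6\sqrt B,\qquad|\log\mathcal G_N-\log\mathcal G_{N/2}|\le2\sqrt B. \tag{16}
$$
Since $\mathcal E(w)\le\|w\|_2\|w'\|_2$ and $\sqrt{\mathcal E}$ is a seminorm,
$$
\sqrt{\mathcal E(U_p)}\le\sum_{i=1}^p\sqrt{\mathcal E(U_i-U_{i-1})}\le C\sqrt{NB}.
$$
Using $-U_p$ in (13), we obtain $\bar v_N\le C_B\mathcal G_N$.

Conversely, for any test function $u$, the arithmetic–geometric mean inequality gives
$$
\int e^u\,\mathrm d\mu\ge\sum_I\mu(I)\,e^{\min_Iu}\ge\mathcal G_N\exp\Big(\int u\,\mathrm dm-\frac{\mathrm{TV}(u)}N\Big).
$$
By (5), $\Pi(N/7)\ge\mathcal G_N/e$. We apply this with $N$ replaced by the first power of two which exceeds $28\kappa N$. By (13) and (16), $\bar v_{4N}\ge c_B\mathcal G_N$.

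Finally, for $N\le k\le2N$, (1) gives $\bar v_{4N}^{\,2}/\bar v_N\le v_k\le\bar v_N$. ∎

For doubling weights, where the differences in (15) are uniformly bounded, this estimate can be derived from the polynomial inequalities of Mastroianni and Totik (2000). Condition (15) also admits singular measures which are not doubling.

For example, let the binary digits of $\lambda/\pi\in[0,1]$ be independent and equal to $1$ with probability $\theta\in(0,1)$, $\theta\ne\frac12$. Extend the law of $\lambda$ by symmetry. The process with this spectrum is deterministic, and its autocovariances are not absolutely summable.

If the binary address of an arc of $[0,\pi)$ ends in exactly $l$ ones, then $|a_I-a_{I^+}|\le(l+1)\,|\log(\theta/(1-\theta))|$. Such arcs form a proportion at most $2^{-l}$, so (15) holds. We obtain
$$
v_k\asymp k^{-a},\qquad a=\tfrac12\log_2\frac1{4\theta(1-\theta)} .
$$

Adding an uncorrelated white noise of variance $\eta$ replaces $a_I$ by $\log(e^{a_I}+\eta)$, which preserves (15). Theorem 4.2.1 therefore holds uniformly in the noise level.

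### 4.3 Densities with a Deep Zero

Let $\mathrm d\mu=e^{-H}\mathrm dm$, where $H$ is even, and finite, nonnegative and nonincreasing on $(0,\pi]$. Assume that $\int H\,\mathrm dm=\infty$, so that the process is deterministic. We do not require $H$ to be continuous. Put
$$
\omega_k=\sup\{\lambda\in(0,\pi]:H(\lambda)\ge k\lambda\},\qquad\Lambda_k=\int\min(H,k\omega_k)\,\mathrm dm .
$$

**Theorem 4.3.1.** *Under these assumptions, as $k\to\infty$:*

1. $\log(1/v_k)\asymp\Lambda_k$.
2. *If moreover $\lambda H(\lambda)\le B$ on $(0,\pi]$, then*
$$
v_k\asymp\exp\Big(-\int_{|\lambda|>k^{-1/2}}H\,\mathrm dm\Big).
$$

*Proof.* By monotonicity, $H\ge k\omega_k$ on $(0,\omega_k)$ and $H\le k\omega_k$ on $(\omega_k,\pi]$. Since $\omega_k\to0$,
$$
\Lambda_k=\frac{k\omega_k^2}\pi+\int_{|\lambda|>\omega_k}H\,\mathrm dm\longrightarrow\infty .
$$

*Lower bound for $\Pi$.* For $0<\omega\le\pi/2$, let $\psi$ be the probability density with respect to $m$ which equals $0$ for $|\lambda|\le\omega$, $2$ for $\omega<|\lambda|\le2\omega$, and $1$ elsewhere. Jensen's inequality gives
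$$
\log R(u)\ge\int u(\psi-1)\,\mathrm dm-\int H\psi\,\mathrm dm-\log2 .
$$
By (4), the first integral is at most $C\omega\sqrt{\mathcal E(u)}\le\mathcal E(u)/t+C^2t\omega^2$ in absolute value. Hence
$$
\log\Pi(t)\ge-\int_{|\lambda|>\omega}H\,\mathrm dm-\int_{\omega<|\lambda|\le2\omega}H\,\mathrm dm-Ct\omega^2-\log2. \tag{17}
$$

*Test functions.* For $0<y\le x\le\pi$, put $T_{x,y}(\lambda)=\min\big(1,(x-|\lambda|)_+/y\big)$. This function has mean $(2x-y)/2\pi$ and total variation $2$. Its Fourier coefficients are bounded by $C\min(x,j^{-1},y^{-1}j^{-2})$, so
$$
\mathcal E(T_{x,y})\le C\log(2x/y).
$$
Let $x(\ell)=\sup\{\lambda\in(0,\pi]:H(\lambda)>\ell\}$. We use functions of the form
$$
u=\int_0^MT_{x(\ell),y(\ell)}\,\mathrm d\ell .
$$
They satisfy $0\le u\le H$ and $\mathrm{TV}(u)\le2M$. In particular, $\int e^u\,\mathrm d\mu\le1$.

*First assertion.* Take $M=k\omega_k$ and $y(\ell)=x(\ell)$, which is at least $\omega_k$ for $\ell<M$. Then $\int u\,\mathrm dm=\Lambda_k/2$ and $\mathcal E(u)\le CM^2$. The test function $\alpha u$, with $\alpha\in(0,1)$ a small absolute constant, gives
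$$
\log v_k\le\log\Pi(k/\kappa)\le-\frac{\alpha\Lambda_k}2+C\alpha^2k\omega_k^2+C\le-c\Lambda_k+C .
$$
Since $\Pi\le v_0\le1$, (14) and (17) with $\omega=\omega_k$ give $\log v_k\ge-C\Lambda_k-C$.

*Second assertion.* Take $\omega=k^{-1/2}$, $M=H(\omega)\le B/\omega$ and $y(\ell)=\omega$. For $0<\ell<M$ we have $\omega\le x(\ell)\le B/\ell$. Therefore
$$
\int u\,\mathrm dm\ge\int_{|\lambda|>\omega}H\,\mathrm dm-B,\qquad
\sqrt{\mathcal E(u)}\le C\int_0^{B/\omega}\sqrt{\log\frac{2B}{\ell\omega}}\,\mathrm d\ell\le CB\sqrt k .
$$
Together with (17), this shows that $\log\Pi(k/\kappa)$ and $\log\Pi(2\kappa k)$ both equal $-\int_{|\lambda|>\omega}H\,\mathrm dm+\mathrm O(1)$. We conclude by (14). ∎

Borichev, Kononova and Sodin (2020a) proved estimates of the first kind under additional regularity conditions on $H$. The second assertion gives the error itself up to a bounded factor. For $a>0$ and $H=a/|\lambda|$ it yields $v_k\asymp k^{-a/2\pi}$, in agreement with Rosenblatt (1957). For $H=a/\big(|\lambda|\log(10/|\lambda|)\big)$ it yields $v_k\asymp(\log k)^{-a/\pi}$.

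### 4.4 Change of the Frequency Scale

A nonlinear change of frequency does not preserve polynomials, but its effect on (3) is easy to control.

**Proposition 4.4.1.** *Let $\mu$ be any probability measure on $\mathbb T$. Let $\mu'$ be its image under a homeomorphism $\chi$ such that $\chi$ and $\chi^{-1}$ are $L$-Lipschitz for arc length. Then*
$$
\bar v_N(\mu')\le6\,\bar v_n(\mu)^{1/L}\qquad\text{whenever }N\ge10\kappa^2L^5n .
$$

*Proof.* Normalise a test function by $\int e^u\,\mathrm d\mu=1$, and put $\tilde u=u_+\circ\chi^{-1}$. Then
$$
\int e^{\tilde u}\,\mathrm d\mu'\le2,\qquad\int\tilde u\,\mathrm dm\ge\frac1L\int u\,\mathrm dm .
$$
By (2) and (5),
$$
\mathcal E(\tilde u)+\mathrm{TV}(\tilde u)\le3L^4\mathcal E(u)+\mathrm{TV}(u)\le10L^4\big(\mathcal E(u)+\mathrm{TV}_t(u)+t\big).
$$
Hence $\Pi_{\mu'}(10L^5t)\le2e\,\Pi_\mu(t)^{1/L}$. We take $t=\kappa n$ and apply (13) twice. ∎

By (1), a rate $\log(1/v_k)\asymp k^\gamma$ is thus invariant under bi-Lipschitz changes of frequency. So is the property $v_k^{1/k}\to1$.

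## 5 The h-Step Predictors

Let $v_k(h)$ be the error of the best linear predictor of $X_{k+h}$ from $X_1,\dots,X_k$. Iterating the fitted AR($k$) model transfers our estimates to moderate horizons.

**Proposition 5.0.1.** *If $\mu$ has infinite support, then for all $k,h\ge1$,*
$$
v_{k+h-1}\le v_k(h)\le v_k\exp\Big(4\sqrt{2(h-1)\log(1+v_0/v_k)}\Big).
$$

*Proof.* The lower bound holds because observing $X_{k+1},\dots,X_{k+h-1}$ cannot increase the error.

Write $1/A_k(z)=\sum_jc_jz^j$ and $B_h(z)=\sum_{j<h}c_jz^j$. The polynomial $A_kB_h-1$ contains only the powers $z^h,\dots,z^{k+h-1}$. Hence
$$
v_k(h)\le\int|A_kB_h|^2\,\mathrm d\mu\le v_k\Big(\sum_{j<h}|c_j|\Big)^2 .
$$
Let $g=\log|A_k|^2$ and $\ell=\log(1+v_0/v_k)$. We have $\int g\,\mathrm dm=0$ and $\int e^{-g}\,\mathrm dm=v_0/v_k$. By Jensen's inequality, $\|g\|_1=2\int g_-\,\mathrm dm\le2\ell$.

Since $1/A_k=\exp\big(-\sum_{j\ge1}\hat g(j)z^j\big)$, its coefficients are dominated by those of $\exp\big(2\ell z/(1-z)\big)$. Evaluating at $z=1/(1+y)$, with $y>0$, we get
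$$
\sum_{j<h}|c_j|\le\exp\big((h-1)y+2\ell/y\big).
$$
It remains to take the infimum over $y$. ∎

For instance, if $\Pi(t)\asymp t^{-a}$ with $a>0$, then $v_k(h)=k^{-a+\mathrm o(1)}$ for all horizons $h=\mathrm o(\log k)$.
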